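\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cad}{\mathcal{C}_{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\title[Size and sampling exponents for learning-informed PDEs]{Size and sampling exponents for ReLU networks in learning-informed semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A learning-informed PDE arises when the nonlinearity in $-\Delta y+f(x,y)=u$ is replaced by a neural network. We ask how many parameters are needed, in the worst case, to reproduce the control-to-state map with accuracy $\eps$ on a box of controls. We answer this up to logarithms for monotone ReLU networks of polylogarithmic depth with polynomially bounded weights. The domain is bounded, convex or $C^{1,1}$, and of dimension $d\ge2$, and $f$ is increasing and Lipschitz in $y$. For state errors in $L^2$ the answer is $\eps^{-(d+2)/2}$, whether $f$ is Lipschitz or only bounded and measurable in $x$. Uniform approximation of $f$ costs $\eps^{-(d+1)}$ in the first case and is impossible in the second. We find the exponent for H\"older continuous dependence on $x$ as well, and for a scale of state norms from $L^2$ to $H^2$. The same exponent governs the number of exact point values of $f$ needed by randomized training, whereas deterministic sampling gains nothing over uniform approximation.
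\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Consider the tracking problem
\begin{equation}\label{P}\tag{$P_f$}
\begin{aligned}
&\text{minimize}\quad \tfrac12\|y-g\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times\Cad,\\
&\text{subject to}\quad -\Delta y+f(\cdot,y)=u\quad\text{in }\Omega\subset\R^d,
\end{aligned}
\end{equation}
where $d\ge2$, $g\in L^2(\Omega)$, $\alpha>0$, and $f$ is increasing and Lipschitz in its second argument. Write $S_f:u\mapsto y$ for the control-to-state map. In the learning-informed approach of Dong, Hinterm\"uller and Papafitsoros \cite{DHP}, a network $\N(x,y)$ is trained offline on point values of $f$, and one then solves $(P_\N)$. Dong, Hinterm\"uller, Papafitsoros and V\"olkner \cite{DHPV} developed this approach for ReLU networks. They observe that it learns an operator between function spaces by learning a function of only $d+1$ variables.

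In both papers the accuracy of $S_\N$ is deduced from that of $\N$. In particular, \cite[Proposition 4.2]{DHPV} shows that a uniform error $\eps$ in the nonlinearity causes an error $O(\eps)$ in the state, uniformly over $\Cad$, in the norm of
\[
Y=\{y\in H_0^1(\Omega):\Delta y\in L^2(\Omega)\}.
\]
For jointly Lipschitz $f$, the rates of \cite{Yar17} then lead to networks with about $\eps^{-(d+1)}$ parameters. If $f$ is only measurable in $x$, as the standing assumptions of \cite{DHPV} allow, uniform approximation by networks is in general impossible. However, \eqref{P} observes the state only in $L^2(\Omega)$, and the convergence theorem for minimizers \cite[Theorem 2.3]{DHP} asks for accuracy only in that norm. We determine how much can be saved by aiming at $S_f$ directly.

Let $\Omega$ be bounded and convex or $C^{1,1}$, and let $\Cad$ be, for instance, a nondegenerate box. Let $f$ be $\beta$-H\"older in $x$, with $\beta=0$ standing for bounded measurable dependence. We measure states in the domain of $(-\Delta)^{s/2}$, $0\le s\le2$, and put
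\begin{equation}\label{gamma}
\gamma=\max\Big\{\frac{d+2}{2},\ \frac{d+\beta}{2-s+\beta}\Big\},\qquad(\beta,s)\ne(0,2).
\end{equation}
Up to logarithmic factors, we prove the following.
\begin{itemize}
\item A ReLU network with $\eps^{-\gamma}$ parameters reproduces $S_f$ with accuracy $\eps$ on $\Cad$. It is increasing in $y$ with bounded slope, and it can be computed with high probability from $\eps^{-\gamma}$ exact values of $f$ on a random design (Theorem \ref{thm:upper}).
\item No randomized method can use fewer values. No monotone network of polylogarithmic depth with polynomially bounded weights can use fewer parameters (Theorem \ref{thm:lower}).
\item Deterministic methods need $\eps^{-(d+\beta)/\beta}$ values for every $s$, even if they are adaptive (Theorem \ref{thm:lower}).
\end{itemize}
The main values of $\gamma$ are
\[
\begin{array}{l|ccc}
 & L^2(\Omega) & H_0^1(\Omega) & Y\\ \hline
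f\text{ Lipschitz in }x & (d+2)/2 & (d+2)/2 & d+1\\
f\text{ measurable in }x & (d+2)/2 & d & \text{no rate}
\end{array}
\]
So the route through uniform approximation gives the right exponent in $Y$. In $L^2(\Omega)$ it loses $d/2$ in the exponent, and regularity in $x$ plays no role. For $d=3$, for example, $\eps^{-4}$ is replaced by $\eps^{-5/2}$.

The number $(d+2)/2$ has a geometric origin. With a bounded control, a state can rise by $\eps$ over a distance $\sqrt\eps$. It can therefore probe about $\eps^{-1-d/2}$ boxes of width $\sqrt\eps$ and height $\eps$, which gives the lower bound. The upper bound cannot be obtained by averaging $f$ over such boxes. Averaging destroys the oscillation in $y+\sqrt\eps\sin((y-x_1)/\sqrt\eps)$, whereas a state with gradient $e_1$ feels it in full. Instead, we match the integrals of $\partial_yf$ over thin plates of all lengths and inclinations, and we show that few of these conditions have to be enforced.

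Apart from \cite{DHP,DHPV}, the closest work we know is that of Schaeffer \cite{Sch26} on parabolic equations with laws $f(y,\nabla y)$. His upper bounds pass through the maximum norm error of the law. His lower bounds, for continuously selected weights, match them for a class of gradient dependent laws and leave a gap for gradient-free laws. Christof and Kowalczyk \cite{CK} analyze the training problem for a nonlinearity $f(y)$, and data complexity for general classes of operators is studied in \cite{KLM}. We know of no earlier sharp exponent for nonlinearities depending on both $x$ and $y$.

Several ideas are borrowed. The rate $n^{-2/(d+2)}$ is that of the discrepancy of $n$ points with respect to convex sets in $\R^{d+1}$. Our lower bound is modelled on Schmidt's \cite{Sch75}, and the upper bound for random points is due to Stute \cite{Stu}. The parabolic scaling of the plates is familiar from curvelets \cite{CD}. The training step is a weighted version of the potential argument behind weak regularity lemmas \cite{FK,TTV}. The advantage of random sampling in negative Sobolev norms is known for linear problems from Heinrich's work \cite{Hei}. The passage from packing numbers to network size is standard; see, e.g., \cite{BGKP}.

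\subsection{Structure of the paper}
Section \ref{sec:setting} fixes the setting and expresses the state error as a negative norm of a residual. The networks are constructed in Section \ref{sec:upper}, and the lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:control} returns to \eqref{P}. One technical proof is given in the appendix.

\section{ReLU networks and the state equation}\label{sec:setting}

\subsection{Definitions and standing assumptions}
We assume the following throughout.
\begin{itemize}
\item[($H_1$)] $\Omega\subset\R^d$, $d\ge2$, is a bounded domain which is convex or of class $C^{1,1}$.
\item[($H_2$)] $\Cad$ is a bounded, closed, convex subset of $L^p(\Omega)$, where $p\ge2$ and $p>d/2$. It contains a ball $\{u:\|u-u_0\|_{L^\infty}\le r_0\}$ with $u_0\in L^\infty(\Omega)$ and $r_0>0$.
\end{itemize}
The ball is needed only for the lower bounds. After a dilation and a translation we may suppose that $\overline\Omega\subset(0,1)^d$.

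Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. For $|s|\le2$ let $X^s$ be the Hilbert scale with norm $\|v\|_{X^s}=\|(-\Delta)^{s/2}v\|$. Thus $X^{-s}$ is dual to $X^s$, and
\[
X^0=L^2(\Omega),\qquad X^1=H_0^1(\Omega),\qquad X^2=Y=H^2(\Omega)\cap H_0^1(\Omega),
\]
the last equality by ($H_1$) and \cite{Gri}. The projection of $\R$ onto $[a,b]$ is denoted by $\Pi_{[a,b]}$.

\begin{definition}
Fix $\kappa>0$. The class $\F_0$ consists of all $f:\Omega\times\R\to\R$ which are measurable in $x$ and satisfy
\[
|f(x,0)|\le\kappa,\qquad 0\le f(x,t)-f(x,t')\le\kappa(t-t')\qquad(x\in\Omega,\ t'\le t).
\]
For $0<\beta\le1$, the class $\F_\beta$ consists of those $f\in\F_0$ with $|f(x,t)-f(x',t)|\le\kappa|x-x'|^\beta$ for all $x,x',t$.
\end{definition}

Unless stated otherwise, $c,C>0$ depend only on $\Omega,\Cad,\kappa,\beta,s$, and $\eps>0$ is small in terms of these data.

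We call $f$ \emph{admissible} if it is measurable in $x$, $f(\cdot,0)$ is bounded, and all its difference quotients in $t$ lie in $[-\lambda_1/2,\Gamma]$ for some $\Gamma\ge0$. The Browder--Minty theorem then defines $S_f:L^2(\Omega)\to Y$. For admissible $f,\tilde f$ we put
\[
\dist_s(f,\tilde f)=\sup_{u\in\Cad}\|S_f(u)-S_{\tilde f}(u)\|_{X^s}.
\]
If $f\in\F_0$, the maximum principle gives $|S_f(u)|\le(-\Delta)^{-1}(|u|+|f(\cdot,0)|)$. Since $p>d/2$, there is $R>0$ with
\begin{equation}\label{apriori}
\|S_f(u)\|_{L^\infty}\le R,\qquad\|S_f(u)\|_{H^2(\Omega)}\le C\qquad(f\in\F_0,\ u\in\Cad).
\end{equation}
The first bound does not involve the Lipschitz constant. Hence the locally Lipschitz nonlinearities satisfying $(A_1)$--$(A_3)$ of \cite{DHPV} are covered too. Truncation in $t$ and a change on a null set of $x$ place them in $\F_0$, for some $\kappa$, without changing $S_f$ on $\Cad$.

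\begin{definition}
A ReLU network with $L$ layers is a composition of $L$ affine maps, with $\sigma(t)=\max(t,0)$ applied componentwise between them. For $W,B\ge2$, let $\mathfrak N(W,L,B)$ be the set of such networks $\N:\R^{d+1}\to\R$ which are admissible on $\Omega\times\R$ and have at most $L$ layers and at most $W$ nonzero weights and biases, all of modulus at most $B$.
\end{definition}

Thus our lower bounds also allow the slightly nonmonotone networks discussed in \cite{DHPV}.

\subsection{Stability of the control-to-state map}

\begin{lemma}\label{lem:stab}
Let $f,\tilde f$ be admissible, with the difference quotients of $\tilde f$ at most $\Gamma$. Let $u\in L^2(\Omega)$, $y=S_f(u)$ and $e=(f-\tilde f)(\cdot,y)$. Then, for $0\le s\le2$,
\[
c(1+\Gamma)^{-1}\|e\|_{X^{s-2}}\le\|S_{\tilde f}(u)-y\|_{X^s}\le C(1+\Gamma)^2\|e\|_{X^{s-2}}.
\]
\end{lemma}

\begin{proof}
The difference $z=S_{\tilde f}(u)-y$ solves
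\begin{equation}\label{diff}
-\Delta z+\zeta z=e,
\end{equation}
where $\zeta(x)\in[-\lambda_1/2,\Gamma]$ is a difference quotient of $\tilde f$. Consequently $\|z\|_{X^s}$ and $\|e\|_{X^{s-2}}$ differ by at most $C(1+\Gamma)\|z\|$. This gives the first inequality. For the second, let $\psi\in Y$ solve $-\Delta\psi+\zeta\psi=z$. Then $\|\psi\|\le2\|z\|/\lambda_1$, so $\|\psi\|_{X^2}\le C(1+\Gamma)\|z\|$. From $\|z\|^2=\int_\Omega e\psi$ we obtain $\|z\|\le C(1+\Gamma)\|e\|_{X^{-2}}\le C(1+\Gamma)\|e\|_{X^{s-2}}$.
\end{proof}

\section{Approximation results}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $0\le\beta\le1$, $0\le s\le2$, $(\beta,s)\ne(0,2)$, and let $\gamma$ be given by \eqref{gamma}. There is a randomized procedure which evaluates $f\in\F_\beta$ at no more than $\eps^{-\gamma}|\log\eps|^C$ points, chosen independently of $f$, and returns a network
\[
\N\in\mathfrak N\big(\eps^{-\gamma}|\log\eps|^C,\ |\log\eps|^C,\ \eps^{-C}\big)\qquad\text{with}\quad0\le\partial_y\N\le4\kappa.
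\]
For each $f\in\F_\beta$, we have $\dist_s(f,\N)\le\eps$ with probability at least $1-\eps$.
\end{theorem}

These networks satisfy $(A_1)$--$(A_4)$ of \cite{DHPV}, with a Lipschitz constant in $y$ independent of $\eps$. The proof occupies the rest of this section.

\subsection{Layers and windows}
We first normalize $f$. Put $R_0=R+1$ and
\[
\bar f(x,t)=\Pi_{[-R_0,R_0]}\big(\kappa^{-1}f(x,\Pi_{[-R,R]}t)+t-\Pi_{[-R,R]}t\big),\qquad
F(x,t)=\frac{R_0+\bar f(x,8R_0t-4R_0)}{8R_0}.
\]
Then $0\le\partial_tF\le1$, $F=0$ for $t\le0$, and $F=1/4$ for $t\ge1$. If $\beta>0$, then $F$ is $\beta$-H\"older in $x$ with constant at most one. A value of $F$ costs one value of $f$, and
\begin{equation}\label{back}
f(x,t)=8\kappa R_0\,F\Big(x,\frac12+\frac t{8R_0}\Big)-\kappa R_0\qquad(|t|\le R).
\end{equation}

Let $m$ be a large integer and $h=2^{-m}$. If $\beta=0$, put $\delta=1/4$. Otherwise let $\delta$ be the least integer power of two with $\delta\ge(\sqrt d\,h)^\beta$. In both cases $h\le\delta\le1/4$ for large $m$. Set
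\[
\theta=h^2,\qquad n=h^{-d}/\delta\asymp h^{-d-\beta}.
\]
Since $d\ge2$,
\begin{equation}\label{params}
\theta\le n^{-2/(d+2)},\qquad n^{-1/2}\le n^{-2/(d+2)},\qquad(\theta\delta)^{-1}\le n.
\end{equation}
Let $t_i=i\theta$. In this section $i$ runs through $1,\dots,1/\theta$, and $k$ runs through $0,\dots,1/(4\delta)-1$. We cut the range of $F$ into layers and take difference quotients:
\[
F_k=\Pi_{[0,\delta]}(F-k\delta),\qquad\rho_{ki}(x)=\theta^{-1}\big(F_k(x,t_i)-F_k(x,t_{i-1})\big).
\]
Then $\sum_kF_k=F$, and
\begin{equation}\label{rho}
\rho_{ki}\ge0,\qquad\sum_k\rho_{ki}\le1,\qquad\theta\sum_i\rho_{ki}=\delta.
\end{equation}

Let $\mathcal D_j$ be the partition of $D=[0,1)^d$ into half-open cubes of side $2^{-j}$. For each $Q\in\mathcal D_m$ meeting $\Omega$, fix $x_Q\in Q\cap\Omega$. For $x\in Q\cap\Omega$ define the \emph{windows} and their weights by
\[
I_k(x)=\big\{i:(k-1)\delta<F(x_Q,\delta\lceil t_i/\delta\rceil)<(k+3)\delta\big\},\qquad w_k(x)=\theta\,\#I_k(x)/\delta.
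\]
The windows are intervals of integers, and each $i$ lies in at most four of them. They are determined by at most $n$ values of $F$.

We claim that $\rho_{ki}(x)=0$ unless $i\in I_k(x)$. Write $F^*=F(x_Q,\delta\lceil t_i/\delta\rceil)$. Since $|F(x,t)-F(x_Q,t)|\le\delta$ and $\delta$ is a multiple of $\theta$, we have $F(x,t_i)\le F^*+\delta$ and $F(x,t_{i-1})\ge F^*-2\delta$. If $\rho_{ki}(x)>0$, then $F(x,t_i)>k\delta$ and $F(x,t_{i-1})<(k+1)\delta$. The claim follows. Together with \eqref{rho} and the bounded overlap, it gives
\begin{equation}\label{weights}
w_k\ge1,\qquad\delta\sum_kw_k\le4.
\end{equation}

Consider arrays $r=(r_{ki})$ of functions in $L^2(\Omega)$ with $r_{ki}(x)=0$ for $i\notin I_k(x)$. We use the pairing and the mutually dual norms
\[
\langle r,r'\rangle=\int_\Omega\theta\sum_{k,i}r_{ki}r'_{ki},\qquad|r|_w^2=\int_\Omega\theta\sum_{k,i}w_kr_{ki}^2,\qquad|r|_*^2=\int_\Omega\theta\sum_{k,i}w_k^{-1}r_{ki}^2.
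\]
Let $\mathcal K$ be the closed convex set of arrays with $0\le r_{ki}\le1$ and $\theta\sum_ir_{ki}=\delta$ for all $k$. By \eqref{rho} and \eqref{weights},
\begin{equation}\label{energy}
\rho\in\mathcal K,\qquad|\rho|_w^2\le4.
\end{equation}
Replacing $\rho$ by $r\in\mathcal K$ changes the discretized nonlinearity by
\[
E_r(x,t)=\theta\sum_k\sum_{i:\,t_i\le t}(r_{ki}-\rho_{ki})(x).
\]
A window contributes to this sum only if it contains both the last index with $t_i\le t$ and the next one. Its contribution then has modulus at most $\delta$. Also, $|\sum_k(r_{ki}-\rho_{ki})|\le4$. Therefore
\begin{equation}\label{E}
E_r(x,0)=0,\qquad|E_r|\le4\delta,\qquad|E_r(x,t)-E_r(x,t')|\le4(|t-t'|+\theta).
\end{equation}

\subsection{Training on plates}
Put $M=(d+3)m$, and let $\hat x$ be $x$ rounded down to the grid $2^{-M}\mathbb Z^d$. Let $\mathcal L$ be the set of functions $x\mapsto a_0+a\cdot\hat x$ with all coefficients in $2^{-M}\mathbb Z\cap[-2^M,2^M]$. For $Q\in\mathcal D_j$, $0\le j\le m$, with lower corner $x^Q$, define
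\[
q_{Q,0}=\one_Q,\qquad q_{Q,\nu}(x)=2^j(\hat x_\nu-x^Q_\nu)\one_Q(x)\quad(1\le\nu\le d).
\]
These functions take values in $[0,1]$. A \emph{plate} is a quadruple $T=(Q,\nu,\ell,\ell')$ with $0\le\nu\le d$ and $\ell,\ell'\in\mathcal L$. There are at most $n^C$ plates. To each we attach
\begin{align*}
T_i(x)&=q_{Q,\nu}(x)\big(\one_{\{t_i\le\ell(x)\}}-\one_{\{t_i\le\ell'(x)\}}\big),\\
V_T&=|Q|\min\{\delta,\ \|\ell-\ell'\|_{L^\infty(Q)}+\theta\}+1/n.
\end{align*}
We identify $T$ with the array whose entries are $T_i(x)$ for $i\in I_k(x)$. The array $T^\circ$ is obtained by setting these entries to zero, for each $x$, on every window where $i\mapsto T_i(x)$ is constant. All elements of $\mathcal K$ have the same sum over each window. Hence, for $r\in\mathcal K$,
\begin{equation}\label{pair}
\langle T^\circ,r-\rho\rangle=\langle T,r-\rho\rangle=\int_\Omega q_{Q,\nu}\,\big(E_r(\cdot,\ell)-E_r(\cdot,\ell')\big).
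\end{equation}
Moreover,
\begin{equation}\label{Tnorm}
|T^\circ|_*^2\le8V_T,\qquad\int_\Omega\theta\sum_{k,i}|T^\circ_{ki}|\rho_{ki}\le8V_T.
\end{equation}
To see this, fix $x\in Q\cap\Omega$. The sequence $T_i(x)$ has at most two jumps, so at most eight windows survive in $T^\circ$. Each contributes at most $\delta$ to either integrand. On the other hand, at most $|\ell(x)-\ell'(x)|/\theta+1$ of the $T_i(x)$ are nonzero. So both integrands are also at most $4(|\ell(x)-\ell'(x)|+\theta)$.

For a linear combination $\Lambda$ of plates, let $r^\Lambda$ be the unique maximizer in
\[
\Psi(\Lambda)=\max_{r\in\mathcal K}\Big(\langle\Lambda,r-\rho\rangle-\tfrac12|r|_w^2\Big).
\]
The problem decouples in $x$ and $k$, and its solution is
\begin{equation}\label{rLambda}
r^\Lambda_{ki}(x)=\Pi_{[0,1]}\Big(\frac{\Lambda_i(x)-\mu_k(x)}{w_k(x)}\Big),\qquad i\in I_k(x),
\end{equation}
where $\mu_k(x)$ is any number for which $\theta\sum_ir^\Lambda_{ki}(x)=\delta$. In particular, $r^\Lambda$ is determined by $\Lambda$ and the windows, and it depends on $x$ only through $\hat x$.

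\begin{proposition}\label{prop:train}
From $Cn\log n$ values of $F$ on a random design one can find a combination $\Lambda$ of at most $43n$ plates such that, with probability at least $1-1/n$,
\begin{equation}\label{regular}
|\langle T,r^\Lambda-\rho\rangle|\le3\sqrt{V_T/n}\qquad\text{for every plate }T.
\end{equation}
The moduli of the coefficients are powers of two between $cn^{-1/2}$ and $1/8$.
\end{proposition}

\begin{proof}
\emph{Step 1: Estimating the plate integrals.} Draw $(x,i)$ uniformly from $D\times\{1,\dots,1/\theta\}$. Put $Z_T=\sum_kT^\circ_{ki}(x)\rho_{ki}(x)$ if $x\in\Omega$, and $Z_T=0$ otherwise. Given the windows, the two values $F(x,t_{i-1})$ and $F(x,t_i)$ determine $Z_T$ for all $T$. By \eqref{rho} and \eqref{Tnorm},
\[
|Z_T|\le1,\qquad\mathbb EZ_T=\langle T^\circ,\rho\rangle,\qquad\mathbb EZ_T^2\le8V_T.
\]
Let $\bar Z_T$ be the mean over $n'$ independent draws. As $\sqrt{V_T/n}\le V_T$, Bernstein's inequality shows that
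\begin{equation}\label{good}
|\bar Z_T-\langle T^\circ,\rho\rangle|\le\sqrt{V_T/n}
\end{equation}
fails with probability at most $2\exp(-n'/(18n))$. For $n'=\lceil Cn\log n\rceil$, it therefore holds for all plates simultaneously with probability at least $1-1/n$.

\emph{Step 2: The iteration.} Start from $\Lambda=0$. If some plate satisfies
\begin{equation}\label{violate}
|\langle T^\circ,r^\Lambda\rangle-\bar Z_T|>2\sqrt{V_T/n},
\end{equation}
replace $\Lambda$ by $\Lambda+\xi T$. Here the sign of $\xi$ is opposite to that of $\langle T^\circ,r^\Lambda\rangle-\bar Z_T$, and $|\xi|$ is the power of two for which $b:=|\xi|\sqrt{nV_T}$ lies in $(1/16,1/8]$. Stop when no plate satisfies \eqref{violate}, or after $43n$ updates. The bounds on $|\xi|$ follow from $1\le nV_T\le2n$.

\emph{Step 3: Termination.} Assume \eqref{good} for all plates. By strong concavity, the objective defining $\Psi(\Lambda)$ is at most $\Psi(\Lambda)-\frac12|r-r^\Lambda|_w^2$ on $\mathcal K$. With \eqref{pair} and \eqref{Tnorm}, this yields
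\begin{align*}
\Psi(\Lambda+\xi T)&\le\Psi(\Lambda)+\xi\langle T^\circ,r^\Lambda-\rho\rangle+\max_{r\in\mathcal K}\Big(\xi\langle T^\circ,r-r^\Lambda\rangle-\tfrac12|r-r^\Lambda|_w^2\Big)\\
&\le\Psi(\Lambda)+\xi\langle T^\circ,r^\Lambda-\rho\rangle+4\xi^2V_T.
\end{align*}
By \eqref{good} and \eqref{violate}, the middle term is at most $-|\xi|\sqrt{V_T/n}$. So each update lowers $\Psi$ by at least $(b-4b^2)/n\ge3/(64n)$. Now $\Psi(0)\le0$, while the choice $r=\rho$ and \eqref{energy} give $\Psi\ge-2$. Hence there are at most $128n/3<43n$ updates. At the end no plate satisfies \eqref{violate}, and \eqref{regular} follows from \eqref{good} and \eqref{pair}.
\end{proof}

\subsection{From plates to states}
We next decompose the region below the graph of an $H^2$ function into plates.

\begin{proposition}\label{prop:chain}
Suppose that \eqref{regular} holds, and write $E=E_{r^\Lambda}$. Let $0\le\tau\le2$ and $\|v\|_{H^2(\Omega)}\le R_1$. If $m$ is large, then
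\[
\|E(\cdot,v)\|_{X^{-\tau}}\le Cm\big(n^{-2/(d+2)}+\delta h^\tau\big).
\]
The constant and the threshold for $m$ may depend on $R_1$.
\end{proposition}

\begin{proof}
Let $\|\phi\|_{X^\tau}\le1$. We have to bound $\int_\Omega\phi\,E(\cdot,v)$.

\emph{Step 1: Piecewise affine approximations.} Extend $\phi$ and $v$ to $D$ by a linear operator bounded on both $L^2$ and $H^2$ \cite[Chapter VI]{Ste}. Let $P_j$ be the orthogonal projection of $L^2(D)$ onto the functions that are affine on each cube of $\mathcal D_j$. Put $\phi_j=P_j\phi$ and $\phi_{-1}=0$. The Bramble--Hilbert lemma and interpolation between $X^0$ and $X^2$ give
\[
\|\phi-\phi_j\|_{L^2(D)}\le C2^{-j\tau},\qquad\|v-P_jv\|_{L^2(D)}\le C4^{-j}.
\]
For $j\le m$, the coefficients of the affine pieces of $P_jv$ are at most $C2^{m(d/2+1)}$ in modulus. By the choice of $M$, there is $v_j$ with $|v_j-P_jv|\le\theta$ which agrees on each $Q\in\mathcal D_j$ with an element of $\mathcal L$. For $Q\in\mathcal D_j$ set
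\[
a_Q=\|\phi_{j-1}\|_{L^\infty(Q)},\qquad b_Q=\|\phi_j-\phi_{j-1}\|_{L^\infty(Q)},\qquad c_Q=\|v_j-v_{j-1}\|_{L^\infty(Q)}+\theta,
\]
the last for $j\ge1$. Equivalence of norms for affine functions on a cube and $\theta\le4^{-j}$ imply
\begin{equation}\label{abc}
\sum_{Q\in\mathcal D_j}|Q|a_Q^2\le C,\qquad\sum_{Q\in\mathcal D_j}|Q|b_Q^2\le C4^{-j\tau},\qquad\sum_{Q\in\mathcal D_j}|Q|c_Q^2\le C16^{-j}.
\end{equation}

\emph{Step 2: Telescoping.} By \eqref{E}, the integrals $\int_\Omega\phi E(\cdot,v)$ and $\int_\Omega\phi_mE(\cdot,v_m)$ differ by at most $C(\delta h^\tau+\theta)$. The latter equals $\sum_{j=1}^m\Sigma_j+\sum_{j=0}^m\Sigma_j'$, where
\[
\Sigma_j=\int_\Omega\phi_{j-1}\big(E(\cdot,v_j)-E(\cdot,v_{j-1})\big),\qquad\Sigma_j'=\int_\Omega(\phi_j-\phi_{j-1})E(\cdot,v_j).
\]
Let $\psi$ be affine on $Q\in\mathcal D_j$ with $|\psi|\le1$. Up to a uniform error $C2^{j-M}\le C\theta$, it is a combination of the $q_{Q,\nu}$ with bounded coefficients. Thus \eqref{pair} and \eqref{regular} give, for $\ell,\ell'\in\mathcal L$,
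\begin{equation}\label{local}
\Big|\int_{Q\cap\Omega}\psi\big(E(\cdot,\ell)-E(\cdot,\ell')\big)\Big|\le C\Big(\sqrt{\tfrac{|Q|}n\min\{\delta,\|\ell-\ell'\|_{L^\infty(Q)}+\theta\}}+\frac1n+\theta|Q|\Big).
\end{equation}

\emph{Step 3: The terms $\Sigma_j$.} From \eqref{local}, \eqref{abc} and the Cauchy--Schwarz inequality,
\[
|\Sigma_j|\le C\sum_{Q\in\mathcal D_j}a_Q\Big(\sqrt{|Q|c_Q/n}+\frac1n+\theta|Q|\Big)\le C\Big(\frac{2^{j(d/2-1)}}{\sqrt n}+\frac{2^{jd}}n+\theta\Big).
\]
If $2^j\le n^{1/(d+2)}$, this is at most $Cn^{-2/(d+2)}$, because $d\ge2$. For larger $j$ we use \eqref{E} and \eqref{abc} directly and get $|\Sigma_j|\le C4^{-j}\le Cn^{-2/(d+2)}$.

\emph{Step 4: The terms $\Sigma_j'$.} Apply \eqref{local} with $\ell'=0$. Since $1/n=h^d\delta\le|Q|\delta$,
\[
|\Sigma_j'|\le C\sum_{Q\in\mathcal D_j}b_Q\Big(\sqrt{|Q|\delta/n}+\theta|Q|\Big)\le C\big(\delta h^{d/2}2^{j(d/2-\tau)}+\theta\big).
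\]
The first term in the last bracket is monotone in $j$. At $j=m$ it equals $\delta h^\tau$, and at $j=0$ it is at most $n^{-1/2}$. Summing over $j$ and using \eqref{params} completes the proof.
\end{proof}

\subsection{Realization by a monotone network}

\begin{lemma}\label{lem:net}
For every output $\Lambda$ of Proposition \ref{prop:train} one can construct a ReLU network $G$ with at most $n(\log n)^C$ nonzero parameters, of modulus at most $n^C$, and at most $(\log n)^C$ layers, such that $0\le G\le4$, $0\le\partial_tG\le4$, and
\[
|G-F-E_{r^\Lambda}|\le C\theta\quad\text{on }(\Omega\setminus\Omega_0)\times\R,\qquad\text{where }|\Omega_0|\le2d\theta^2.
\]
The construction uses only $\Lambda$ and the windows.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Define $\N$ by the right-hand side of \eqref{back} with $G$ in place of $F$. Then $0\le\partial_y\N\le4\kappa$. Assume \eqref{regular}. For $u\in\Cad$, the function $v=\frac12+S_f(u)/(8R_0)$ is bounded in $H^2(\Omega)$ by \eqref{apriori}. Lemma \ref{lem:net} gives $\|(G-F-E)(\cdot,v)\|\le C\theta$. By Lemma \ref{lem:stab} and Proposition \ref{prop:chain} with $\tau=2-s$,
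\[
\dist_s(f,\N)\le Cm\big(n^{-2/(d+2)}+h^{2-s+\beta}\big)\le Cn^{-1/\gamma}\log n.
\]
Choose $m$ so that $n$ is comparable to a large constant times $(\eps^{-1}|\log\eps|)^\gamma$. Then the error is at most $\eps$, and $1/n\le\eps$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A \emph{method using $n$ values} evaluates $f$ at no more than $n$ points, possibly chosen adaptively, and returns an arbitrary map $\widehat S:\Cad\to X^s$. Its error is $\sup_{u\in\Cad}\|\widehat S(u)-S_f(u)\|_{X^s}$. A randomized method is a random choice of such a method, made independently of $f$.

\begin{theorem}\label{thm:lower}
Let $\beta,s,\gamma$ be as in Theorem \ref{thm:upper}.
\begin{enumerate}
\item[(i)] If for every $f\in\F_\beta$ there is $\N\in\mathfrak N(W,L,B)$ with $\dist_s(f,\N)\le\eps$, then
\[
WL\log(WB/\eps)\ge c\,\eps^{-\gamma}.
\]
\item[(ii)] If a randomized method using $n$ values has error at most $\eps$ with probability at least $1/2$ for every $f\in\F_\beta$, then $n\ge c\,\eps^{-\gamma}$.
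\item[(iii)] Every deterministic method using $n\ge1$ values has error at least $c\,n^{-\beta/(d+\beta)}$ for some $f\in\F_\beta$.
\end{enumerate}
For $(\beta,s)=(0,2)$ and small $\eps$, the hypotheses of (i) and (ii) fail for all finite $W,L,B,n$.
\end{theorem}

\subsection{A family of nonlinearities}
Let $y_0=(-\Delta)^{-1}u_0$, which is of class $C^1$ inside $\Omega$. Fix a closed cube $Q_0\subset\Omega$ and $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $Q_0$. Fix also $\varphi,\psi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, such that $\varphi\not\equiv0$ and $\psi=1$ on the support of $\varphi$. Let $\Theta(t)=\max\{0,\min\{t,1-t\}\}$.

Take integers $N\ge1$ and $K\ge N^\beta$. Divide $Q_0$ into $N^d$ congruent cubes $Q$, and let $\varphi_Q,\psi_Q$ be the copies of $\varphi,\psi$ rescaled to $Q$. Let $a\in(0,1)$ be a small constant and $\eta=a/K$. For $\omega=(\omega_{Qk})\in\{0,1\}^{N^dK}$, where $0\le k<K$, define $f_\omega$ by
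\begin{equation}\label{fomega}
f_\omega(x,y_0(x)+t)=a\chi(x)\Pi_{[0,a]}(t)+a\eta\sum_{Q,k}\omega_{Qk}\,\varphi_Q(x)\,\Theta(t/\eta-k).
\end{equation}
At every point at most one term of the sum is nonzero. The right-hand side has values in $[0,2a^2]$ and slopes in $[0,2a]$. For $\beta>0$, its $\beta$-H\"older constant in $x$ is at most $Ca(1+\eta N^\beta)\le Ca$. It vanishes off the support of $\chi$, and on that support $y_0$ agrees with a globally Lipschitz function. So $f_\omega\in\F_\beta$ once $a$ is small, independently of $N$, $K$ and $\omega$.

We test with the \emph{flat} states $y_k$ and, if $K=N^2$, with the \emph{bent} states $y_{k,\mathcal A}$, where $\mathcal A$ is any set of cubes:
\[
y_k=y_0+\eta\big(k+\tfrac12\big)\chi,\qquad y_{k,\mathcal A}=y_0+\eta k\chi+\frac\eta2\sum_{Q\in\mathcal A}\psi_Q.
\]
For each of them $|-\Delta y+f_\omega(\cdot,y)-u_0|\le Ca$; in the bent case this uses $\eta N^2=a$. We fix $a$ so small that $Ca\le r_0$. Then all these states belong to $S_{f_\omega}(\Cad)$ for every $\omega$. Along them,
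\begin{equation}\label{resid}
e:=(f_\omega-f_{\omega'})(\cdot,y)=\frac{a\eta}2\sum_{Q\in\mathcal A}(\omega_{Qk}-\omega'_{Qk})\varphi_Q,
\end{equation}
where $\mathcal A$ is the set of all cubes in the flat case.

Let $\mathcal G\subset\{0,1\}^{N^dK}$ be a maximal set whose elements differ pairwise in at least a quarter of their entries. Hoeffding's bound for the size of a Hamming ball gives the Gilbert--Varshamov estimate $\log\#\mathcal G\ge N^dK/8$.

\begin{lemma}\label{lem:sep}
Let $\omega\ne\omega'$ belong to $\mathcal G$, and let $0\le s\le2$.
\begin{enumerate}
\item[(i)] Let $K=N^2$. After possibly exchanging $\omega$ and $\omega'$, there is a bent state for which $e\ge0$ and $\int_\Omega\chi e\ge cN^{-2}$. In particular, $\dist_s(f_\omega,f_{\omega'})\ge cN^{-2}$.
\item[(ii)] If $K=\lceil N^\beta\rceil$, then $\dist_s(f_\omega,f_{\omega'})\ge cN^{-(2-s+\beta)}$.
\end{enumerate}
\end{lemma}

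\begin{proof}
Choose $k$ such that $\omega_{Qk}\ne\omega'_{Qk}$ for at least $N^d/4$ cubes.

(i) After an exchange, the set $\mathcal A=\{Q:\omega_{Qk}-\omega'_{Qk}=1\}$ has at least $N^d/8$ elements. For $y_{k,\mathcal A}$, formula \eqref{resid} gives $e\ge0$ and $\int_\Omega\chi e\ge c\eta$. Hence $\|e\|_{X^{s-2}}\ge cN^{-2}$, and Lemma \ref{lem:stab} applies.

(ii) For $y_k$, formula \eqref{resid} gives $\|e\|\asymp\eta$ and $\|e\|_{X^2}\le C\eta N^2$. By interpolation, $\|e\|_{X^{2-s}}\le C\eta N^{2-s}$. Therefore $\|e\|_{X^{s-2}}\ge\|e\|^2/\|e\|_{X^{2-s}}\ge c\eta N^{s-2}$, and we use Lemma \ref{lem:stab} again.
\end{proof}

\subsection{Counting networks and samples}

\begin{lemma}\label{lem:count}
The set $\mathfrak N(W,L,B)$ can be covered by at most $\exp(CWL\log(WB/\eps))$ subsets of $\dist_s$-diameter at most $\eps$.
\end{lemma}

\begin{proof}
A neuron whose bias and incoming weights vanish has output zero. By deleting and inserting such neurons, we may give each hidden layer width $W$. There are at most $\exp(CWL\log W)$ choices of the depth and of the positions of the nonzero parameters. Fix one, and let $\N,\N'$ have parameters differing by at most $\xi$. Induction over the layers gives, on $\Omega\times\R$,
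\[
|\N|\le(WB)^L(1+|t|),\qquad|\partial_t\N|\le(WB)^L,\qquad|\N-\N'|\le\xi(2WB)^L(1+|t|).
\]
Admissibility implies $\|S_\N(u)\|\le2\lambda_1^{-1}\|u-\N(\cdot,0)\|\le C(WB)^L$. So Lemma \ref{lem:stab} gives $\dist_s(\N,\N')\le C\xi(2WB)^{4L}$. It remains to cover $[-B,B]^W$ by cubes of side $\xi=\eps/(C(2WB)^{4L})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use Lemma \ref{lem:sep}(i) with $N=\lfloor c\eps^{-1/2}\rfloor$, or Lemma \ref{lem:sep}(ii) with $N=\lfloor c\eps^{-1/(2-s+\beta)}\rfloor$, according to which term in \eqref{gamma} is larger. We obtain a family $(f_\omega)_{\omega\in\mathcal G}$ with mutual distances greater than $3\eps$ and $\log\#\mathcal G\ge c\eps^{-\gamma}$. If $(\beta,s)=(0,2)$, Lemma \ref{lem:sep}(ii) gives arbitrarily large families of this kind, so the arguments below also prove the last assertion.

(i) The networks belonging to different $\omega$ cannot lie in the same subset from Lemma \ref{lem:count}.

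(ii) At any given point, $f_\omega$ takes at most two values as $\omega$ varies. A deterministic method using $n$ values thus has at most $2^n$ outputs on the family. Each output has error at most $\eps$ for at most one $\omega\in\mathcal G$. Taking expectations gives $\frac12\#\mathcal G\le2^n$.

(iii) Let $N=\lceil(2n)^{1/(d+\beta)}\rceil$ and $K=\lceil N^\beta\rceil$. Run the method on the function $f_0$ belonging to $\omega=0$. Put $\omega_{Qk}=1$ exactly when the corresponding bump in \eqref{fomega} vanishes at all queried points. Then $f_\omega$ and $f_0$ produce the same data and the same output. At least half of the entries of $\omega$ equal one, so for some $k$ this is true for at least $N^d/2$ cubes. Along $y_k$, with $\omega'=0$, formula \eqref{resid} gives $\int_\Omega\chi e\ge c\eta$. Thus $\dist_s(f_\omega,f_0)\ge cN^{-\beta}$, and the error is at least half of this for one of the two functions.
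\end{proof}

\begin{remark}
The proof of (iii) applies to any $n$ points, including a realization of a random design. It gives a member of $\F_\beta$ that interpolates the data of $f_0$ and has $\dist_0$-distance at least $cn^{-\beta/(d+\beta)}$ from $f_0$. Membership in $\F_\beta$ and zero pointwise training loss therefore do not guarantee the improved rate. The procedure of Proposition \ref{prop:train} fits sample averages over plates instead.
\end{remark}

\section{Consequences for the optimal control problem}\label{sec:control}

Let $\J_f(u)=\frac12\|S_f(u)-g\|^2+\frac\alpha2\|u\|^2$ be the reduced objective. For $s=0$ we have $\gamma=(d+2)/2$ for every $\beta\in[0,1]$. We show that the bound
\begin{equation}\label{size}
WL\log(WB/\eps)\ge c\,\eps^{-(d+2)/2}
\end{equation}
persists under two requirements that concern only the optimization problem. The first involves a single scalar functional.

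\begin{proposition}\label{prop:obj}
If $f\in\F_\beta$ and $\dist_0(f,\N)\le\eps$, then $|\J_f-\J_\N|\le C(1+\|g\|)\eps$ on $\Cad$. Conversely, let $g\equiv-R-1$ and let $\alpha>0$ be arbitrary. If for every $f\in\F_\beta$ there is $\N\in\mathfrak N(W,L,B)$ with $|\J_f-\J_\N|\le\eps$ on $\Cad$, then \eqref{size} holds.
\end{proposition}

\begin{proof}
The first statement follows from \eqref{apriori}. For the second, let $y=S_{f_\omega}(u)$ be the bent state of Lemma \ref{lem:sep}(i), and let $y'=S_{f_{\omega'}}(u)$. Then $z=y'-y$ solves \eqref{diff} with $e\ge0$ and $0\le\zeta\le\kappa$, so $z\ge0$. Testing \eqref{diff} with $\chi$ gives $\int_\Omega z\ge cN^{-2}$. Hence
\[
\J_{f_{\omega'}}(u)-\J_{f_\omega}(u)=\int_\Omega z\Big(\frac{y+y'}2-g\Big)\ge\int_\Omega z\ge cN^{-2}.
\]
The objectives of the approximating networks are close to those of the $f_\omega$, so their states are bounded in $L^2(\Omega)$. If the networks for $\omega$ and $\omega'$ had $\dist_0$-distance at most $\eps$, the left-hand side would be at most $C\eps$. This is impossible for $N=\lfloor c\eps^{-1/2}\rfloor$ with $c$ small. Lemma \ref{lem:count} now gives \eqref{size}.
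\end{proof}

Since training is done offline, one may also ask that a single network serve all targets and control costs. Call $u\in\Cad$ \emph{$\eps$-optimal} for \eqref{P} if $\sqrt{\J_f(u)}\le\inf_{\Cad}\sqrt{\J_f}+\eps$. Call $\N$ an \emph{$\eps$-surrogate} of $f$ if, for all $g\in L^2(\Omega)$ and $\alpha>0$, every $\eps$-optimal control of $(P_\N)$ is $3\eps$-optimal for \eqref{P}.

\begin{proposition}\label{prop:opt}
If $\dist_0(f,\N)\le\eps$, then $\N$ is an $\eps$-surrogate of $f$. Conversely, if every $f\in\F_\beta$ has an $\eps$-surrogate in $\mathfrak N(W,L,B)$, then \eqref{size} holds.
\end{proposition}

\begin{proof}
The triangle inequality gives $|\sqrt{\J_f}-\sqrt{\J_{\tilde f}}|\le\dist_0(f,\tilde f)$ on $\Cad$, which proves the first statement.

For the second, take $\omega,\omega'$ and the bent state $y$ from Lemma \ref{lem:sep}(i). Suppose that $f_\omega$ and $f_{\omega'}$ have $\eps$-surrogates with $\dist_0(\N,\N')\le\eps/4$. Put $g=y$ and $\alpha=\eps^2$. Let $u$ be $\eps/2$-optimal for $(P_\N)$; it is then $\eps$-optimal for $(P_{\N'})$. As $y$ is attainable for both $f_\omega$ and $f_{\omega'}$, both true optimal values are at most $C\eps^2$. Therefore
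\[
\|S_{f_\omega}(u)-y\|+\|S_{f_{\omega'}}(u)-y\|\le C\eps.
\]
The state equations give $\|u+\Delta y-f_\omega(\cdot,y)\|_{X^{-2}}\le C\eps$, and likewise for $\omega'$. Subtracting yields $cN^{-2}\le\|e\|_{X^{-2}}\le C\eps$. This is impossible for $N=\lfloor c\eps^{-1/2}\rfloor$ with $c$ small, and Lemma \ref{lem:count}, applied with $\eps/4$, gives \eqref{size}.
\end{proof}

\section{Conclusion}

Under ($H_1$) and ($H_2$), the exponent \eqref{gamma} describes the randomized sampling cost of learning $S_f$. It also describes the size of monotone ReLU surrogates of polylogarithmic depth with polynomially bounded weights. It equals $(d+2)/2$ exactly when $s\le(4+\beta d)/(d+2)$, and for $\beta>0$ it reaches the exponent of uniform approximation only at $s=2$.

We have not optimized the logarithms, and our data are exact values at freely chosen points. The size bound constrains the product $WL$, so much deeper networks might use fewer parameters, as they do in \cite{Yar18}. Finally, the lower bound in Proposition \ref{prop:opt} uses small control costs. The exponent needed to recover near-optimal controls for all targets at one fixed $\alpha$ is not determined here.

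\appendix
\section{Proof of Lemma \ref{lem:net}}\label{app}

Put $a_i(x)=\sum_kr^\Lambda_{ki}(x)\in[0,4]$. We compute all $a_i$ by a Boolean circuit, simulate this circuit by a network, and then introduce the variable $t$ in a monotone way.

Call a circuit with gates of bounded fan-in \emph{small} if it has at most $n(\log n)^C$ gates and depth at most $(\log n)^C$. On a list of $O(n)$ records of $O(\log n)$ bits each, small circuits can perform
\begin{itemize}
\item addition, multiplication, comparison and division with remainder within each record \cite[Chapter 3]{Weg};
\item sorting by a key \cite{Bat};
\item summation, and the computation of all prefix sums \cite{LF}.
\end{itemize}
A composition of $O(\log n)$ such operations is again small. The input below consists of the $dM$ binary digits of $\hat x$, where $x\in\Omega$. All stored numbers are dyadic rationals with $O(\log n)$ digits.

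\emph{Step 1: Computing $\Lambda_i(x)$ for all $i$.} By Proposition \ref{prop:train},
\[
\Lambda_i(x)=\sum_{l\le86n}\xi_l(x)\one_{\{t_i\le\ell_l(x)\}},
\]
where $\ell_l\in\mathcal L$ and each $\xi_l$ is a signed power of two times some $q_{Q,\nu}$. Compute one record with key $\ell_l(x)$ and value $\xi_l(x)$ for each $l$. For each $i$, add a record with key $t_i$, value zero and label $i$. Sort by decreasing key, placing labelled records last in case of ties. The prefix sum of the values at the record labelled $i$ is exactly $\Lambda_i(x)$. A second sort, by label, moves these sums to fixed positions.

\emph{Step 2: Computing $a_i(x)$.} The endpoints of all windows, over all cubes of $\mathcal D_m$, form a table of at most $n$ integers. A small circuit selects those for the cube containing $x$ and computes the $w_k(x)$. By \eqref{rLambda}, $\mu_k(x)$ is a solution of
\[
H_k(\mu):=\theta\sum_{i\in I_k(x)}\Pi_{[0,w_k(x)]}(\Lambda_i(x)-\mu)=w_k(x)\delta.
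\]
The function $H_k$ is continuous and nonincreasing. Since $|\Lambda_i|\le6n$ and $1\le w_k\le n$, we have $H_k(-8n)=w_k^2\delta\ge w_k\delta$ and $H_k(8n)=0$. By \eqref{params} there are at most $n$ pairs $(k,i)$. So a small circuit performs one bisection step for all $k$ at once, in exact arithmetic. After $O(\log n)$ steps, a solution is known to within $\theta/8$ for each $k$. Division with accuracy $\theta/8$ in \eqref{rLambda} then gives each $r^\Lambda_{ki}(x)$ to within $\theta/4$. Each $i$ lies in at most four windows, so we obtain every $a_i(x)$ to within $\theta$.

\emph{Step 3: From the circuit to a network.} For each coordinate $x_\nu$, put $z_0=x_\nu$ and
\[
b_l=\Pi_{[0,1]}\big(2^M\theta^{-2}(z_{l-1}-\tfrac12)\big),\qquad z_l=2z_{l-1}-b_l\qquad(1\le l\le M).
\]
This is a ReLU network, because $\Pi_{[0,1]}(t)=\sigma(t)-\sigma(t-1)$. If $x_\nu$ has distance at least $2^{-M}\theta^2$ from $2^{-M}\mathbb Z$, induction shows that $b_1,\dots,b_M$ are its first binary digits. The set $\Omega_0$ on which this condition fails for some $\nu$ has measure at most $2d\theta^2$.

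Boolean gates are simulated exactly by $1-b$ and $\sigma(b+b'-1)$. Values are passed to later layers by $t=\sigma(t)-\sigma(-t)$, which increases the size by a factor of the order of the depth. Convert the output digits to numbers by an affine map and apply $\Pi_{[0,4]}$. The resulting network has outputs $\tilde a_i(x)\in[0,4]$ for all $x\in\R^d$, and $|\tilde a_i-a_i|\le\theta$ on $\Omega\setminus\Omega_0$.

\emph{Step 4: The variable $t$.} Define
\[
G(x,t)=\sum_i\min\big\{4\sigma(t-t_{i-1}),\ \theta\tilde a_i(x)\big\}.
\]
Since $\min\{b,b'\}=b'-\sigma(b'-b)$ and $1/\theta\le n$, this is a ReLU network with the stated size, depth and weights. The $i$-th summand rises with slope $4$ from $0$ to $\theta\tilde a_i(x)$ within $[t_{i-1},t_i]$ and is constant elsewhere. Thus $0\le G\le4$ and $0\le\partial_tG\le4$ for every $x$. For $x\in\Omega\setminus\Omega_0$ and all $t\in\R$,
\[
G(x,t)=\theta\sum_{i:\,t_i\le t}a_i(x)+O(\theta)=F(x,t)+E_{r^\Lambda}(x,t)+O(\theta).
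\]
This proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{Bat} K.~E. Batcher, Sorting networks and their applications, \emph{Proc. AFIPS Spring Joint Computer Conference} (1968), 307--314.
\bibitem{BGKP} H.~B\"olcskei, P.~Grohs, G.~Kutyniok and P.~Petersen, Optimal approximation with sparsely connected deep neural networks, \emph{SIAM J. Math. Data Sci.} 1 (2019), 8--45.
\bibitem{CD} E.~J. Cand\`es and D.~L. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, \emph{Comm. Pure Appl. Math.} 57 (2004), 219--266.
\bibitem{CK} C.~Christof and J.~Kowalczyk, On the identification and optimization of nonsmooth superposition operators in semilinear elliptic PDEs, arXiv:2306.05185.
\bibitem{DHP} G.~Dong, M.~Hinterm\"uller and K.~Papafitsoros, Optimization with learning-informed differential equation constraints and its applications, arXiv:2008.10893.
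\bibitem{DHPV} G.~Dong, M.~Hinterm\"uller, K.~Papafitsoros and K.~V\"olkner, First-order conditions for the optimal control of learning-informed nonsmooth PDEs, arXiv:2206.00297.
\bibitem{FK} A.~Frieze and R.~Kannan, Quick approximation to matrices and applications, \emph{Combinatorica} 19 (1999), 175--220.
\bibitem{Gri} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{Hei} S.~Heinrich, Randomized approximation of Sobolev embeddings III, \emph{J. Complexity} 25 (2009), 473--507.
\bibitem{KLM} N.~B. Kovachki, S.~Lanthaler and H.~Mhaskar, Data complexity estimates for operator learning, arXiv:2405.15992.
\bibitem{LF} R.~E. Ladner and M.~J. Fischer, Parallel prefix computation, \emph{J. ACM} 27 (1980), 831--838.
\bibitem{Sch26} H.~Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, arXiv:2610.40384.
\bibitem{Sch75} W.~M. Schmidt, Irregularities of distribution IX, \emph{Acta Arith.} 27 (1975), 385--396.
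\bibitem{Ste} E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{Stu} W.~Stute, Convergence rates for the isotrope discrepancy, \emph{Ann. Probab.} 5 (1977), 707--723.
\bibitem{TTV} L.~Trevisan, M.~Tulsiani and S.~Vadhan, Regularity, boosting, and efficiently simulating every high-entropy distribution, \emph{Proc. 24th IEEE Conference on Computational Complexity} (2009), 126--136.
\bibitem{Weg} I.~Wegener, \emph{The Complexity of Boolean Functions}, Wiley--Teubner, 1987.
\bibitem{Yar17} D.~Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017), 103--114.
\bibitem{Yar18} D.~Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \emph{Proc. 31st Conference on Learning Theory} (2018), 639--649.
\end{thebibliography}

\end{document}
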